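\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[De Sitter vacua of random holomorphic sections]{Number of metastable de Sitter vacua of random holomorphic sections over complex projective space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $s$ be a Gaussian $SU(m+1)$ section of $\mathcal O(N)\to\C\Pa^m$ with $N\ge3$ fixed, and give $\C\Pa^m$ the K\"ahler metric defined by the curvature of the bundle. We prove that, with probability tending to one as $m\to\infty$, the potential $\|\nabla s\|^2-3\|s\|^2$ has $\big(\frac{(N-1)(N+3)}{4N-3}\big)^m$ nondegenerate local minima of positive energy, up to a polynomial factor. To the same precision, the least of their energies is the reciprocal of this number. We also treat the negatively curved bundle of supergravity, with Fubini-Study K\"ahler potential and a Gaussian polynomial superpotential. There we determine the corresponding number of minima with polynomially bounded fields and polynomially small supersymmetry breaking, and it is again exponentially large.
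\end{abstract}

\maketitle

\section{Introduction and main results}

In this paper we count the local minima of positive energy of the scalar potential
\begin{equation}\label{V}
V=\|\nabla s\|^2-3\|s\|^2
\end{equation}
of a Gaussian random holomorphic section $s$ of $\mathcal O(N)\to\C\Pa^m$, for fixed $N$ and large $m$. Douglas, Shiffman and Zelditch~\cite{DSZ} introduced random sections as models for the superpotential of a supergravity theory, with the aim of learning how many minima $V$ has. The solutions of $\nabla s=0$ are the supersymmetric vacua. Their expected number in high dimension was studied by Baugher~\cite{BB} and by Garcia~\cite{G}, who related it to the Wishart ensemble; it grows like $(N-1)^m$. All of these vacua have $V\le0$. A positive cosmological constant requires a de Sitter vacuum, where $V>0$ and hence $\nabla s\ne0$.

The number of de Sitter minima has been debated in physics by means of random matrix models for the Hessian at one point. Denef and Douglas~\cite{DD} argued that metastability is a mild constraint when $\nabla s$ is small. Marsh, McAllister and Wrase~\cite{MMW} identified a negative contribution to the lightest masses which dominates for large $m$. They estimated the probability of metastability as $\exp(-cm^p)$, with $p\approx1.5$ in general and $p\approx1.3$ for small $\nabla s$. Bachlechner~\cite{Ba} argued that for a Gaussian superpotential the probability is $\exp(-cm)$, and that most minima are at least approximately supersymmetric. These arguments are heuristic or numerical, and they concern averages over the ensemble. We know of no earlier determination of the growth rate, and of no proof that a typical section has even one such minimum.

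We compute the growth rate and show that a single section attains it with high probability. The upper bound combines the Wishart representation of~\cite{G} with the structure of the Hessian found in~\cite{DD,MMW}. The lower bound is a second moment argument, a method developed for high dimensional landscapes by Subag~\cite{S1,S2} following the first moment computation of Auffinger, Ben Arous and \v Cern\'y~\cite{ABC}. The difficulty here is that $V$ is not Gaussian, its minima are nearly degenerate, and metastability is exponentially rare. We encode a minimum, together with its stability, as a solution of $3m+1$ equations which are linear in $s$. After each solution is weighted by its inverse Jacobian, the second moment reduces to an inequality between Gram determinants of osculating planes of curves on the Veronese variety.

The setting is as follows. We identify $s$ with a homogeneous polynomial $P$ of degree $N$ on $\C^{m+1}$, drawn from the circularly symmetric Gaussian law with $\E\,P(v)\overline{P(v')}=\langle v,v'\rangle^N$. The bundle carries the Fubini-Study metric and its Chern connection $\nabla$. As in~\cite{DSZ}, the K\"ahler metric used in (\ref{V}) is given by the curvature of the bundle, so its potential is $N\log(1+|z|^2)$. A \emph{metastable vacuum} is a critical point of $V$ with positive definite Hessian, and it is \emph{de Sitter} if $V>0$ there. For $x\ge0$ and $0<\epsilon\le\infty$ let
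$$\cN_{m,N}(x,\epsilon)=\#\{\text{metastable vacua } z:\ 0<V(z)-x\|s(z)\|^2<\epsilon\}.$$
Thus $\cN_{m,N}=\cN_{m,N}(0,\infty)$ counts all metastable de Sitter vacua. Set
\begin{equation}\label{rate}
\tau=1+N\,\frac{1-3x}{3+x},\qquad \kappa_N(x)=\frac{(N-1)\,\tau}{N-2+\tau},\qquad \bar\epsilon=\min(\epsilon,1).
\end{equation}
If $N\le2$ or $\tau\le0$, then $\cN_{m,N}(x,\epsilon)=0$ for every section (see {\sc Section} 2). In the remaining cases $\kappa_N(x)>1$ exactly when $x<1/3$.

\begin{theorem}\label{main}
Fix $N\ge3$ and $x\ge0$ with $\tau>0$. There is a constant $C=C(N,x)$ such that the following hold for every sequence $\epsilon=\epsilon_m\in(0,\infty]$.

(1) For all large $m$,
$$m^{-C}\,\bar\epsilon\,\kappa_N(x)^m\le\E\,\cN_{m,N}(x,\epsilon)\le m^{C}\,\bar\epsilon\,\kappa_N(x)^m.$$

(2) If $x<1/3$ and $\bar\epsilon\,\kappa_N(x)^m\ge m^C$, then with probability tending to one
$$m^{-C}\,\bar\epsilon\,\kappa_N(x)^m\le\cN_{m,N}(x,\epsilon)\le m^{C}\,\bar\epsilon\,\kappa_N(x)^m.$$
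\end{theorem}

Three consequences follow at once.

\begin{corollary}\label{cor}
Fix $N\ge3$ and let $\kappa_N=\kappa_N(0)=\dfrac{(N-1)(N+3)}{4N-3}$. As $m\to\infty$:

(1) $\frac1m\log\cN_{m,N}\to\log\kappa_N$ in probability.

(2) For some $C=C(N)$, with probability tending to one the least positive energy of a metastable vacuum lies between $m^{-C}\kappa_N^{-m}$ and $m^{C}\kappa_N^{-m}$.

(3) The maximum of $V/\|s\|^2$ over the metastable de Sitter vacua tends to $1/3$ in probability.
\end{corollary}

\begin{proof}
For (1) take $x=0$ and $\epsilon=\infty$. For (2) take $x=0$ and $\epsilon=m^{\pm(C+1)}\kappa_N^{-m}$. For (3) take $\epsilon=\infty$ and $x$ close to $1/3$ on either side. In each case the second part of the theorem gives existence, and the first part with Markov's inequality gives nonexistence.
\end{proof}

For example, a random cubic has about $(4/3)^m$ metastable de Sitter vacua, against an expected number of about $2^m$ supersymmetric vacua. Part (2) produces exponentially small positive cosmological constants in the manner proposed by Bousso and Polchinski~\cite{BP}, here for one superpotential and with metastability proved.

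Our second result shows that supersymmetry is broken only weakly at almost all of these vacua. At a typical point of $\C\Pa^m$, by comparison, $\|\nabla s\|^2$ is close to $m$.

\begin{theorem}\label{scale}
Fix $N\ge3$. The proportion of metastable de Sitter vacua at which $\|\nabla s\|^2>(\log m)^2/m$ tends to zero in probability.
\end{theorem}

The bundle $\mathcal O(N)$ is positive, whereas the bundle of an actual supergravity theory is negative. Our last result covers the physical sign. Fix a real number $k>0$, and consider on $\C^m$ the theory with K\"ahler potential $K=k\log(1+|z|^2)$ and superpotential $\mathcal W(z)=P(1,z)$. With $D\mathcal W=\partial\mathcal W+\mathcal W\partial K$, its potential is
$$V^*=\|D\mathcal W\|^2-3e^K|\mathcal W|^2,\qquad \|D\mathcal W\|^2=e^KK^{i\bar j}D_i\mathcal W\,\overline{D_j\mathcal W}.$$

\begin{theorem}\label{phys}
Fix $N\ge3$, $k>0$ and a sufficiently large constant $B\ge B_0(N,k)$. Let $\cN^*(\epsilon)$ be the number of metastable vacua of $V^*$ with $|z|<m$, $\|D\mathcal W\|^2<m^{-B}$ and $0<V^*<\epsilon$. Put
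$$\kappa^*=\frac{(N-1)(k+3)}{k+3N-3}>1.$$
There is $C=C(N,k,B)$ such that, for every sequence $\epsilon=\epsilon_m\in(0,\infty]$ and all large $m$,
$$m^{-C}\bar\epsilon\,(\kappa^*)^m\le\E\,\cN^*(\epsilon)\le m^{C}\bar\epsilon\,(\kappa^*)^m.$$
If $\bar\epsilon\,(\kappa^*)^m\ge m^C$, then $\cN^*(\epsilon)$ obeys the same bounds with probability tending to one.
\end{theorem}

For $k=N$ the rate equals $\kappa_N$. For the total number of metastable de Sitter vacua of $V^*$ the theorem gives only a lower bound. Since $V^*$ is $(1+|z|^2)^{k-1}$ times a real polynomial of degree at most $2N+4$, B\'ezout's theorem allows it at most $(2N+5)^{2m}$ nondegenerate critical points. With high probability, therefore, a fraction at least $e^{-Cm}$ of them are de Sitter minima. In this model the overall fraction cannot decay like $\exp(-cm^p)$ with $p>1$.

{\sc Section} 2 computes the Hessian of $V$, and {\sc Section} 3 collects the random matrix estimates. {\sc Section} 4 bounds the expected number of vacua, and {\sc Section} 5 proves the inequality behind the second moment. {\sc Theorems} \ref{main} and \ref{scale} are proved in {\sc Section} 6, and {\sc Theorem} \ref{phys} in {\sc Section} 7.

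Throughout, $n=m-1$ and $d=N-1$. Positive constants $c,C$ depend only on the fixed parameters, and never on $m$ or $\epsilon$. We write $m^{O(1)}$ for a factor between $m^{-C}$ and $m^C$.

\section{Complex projective space and the scalar potential}

Given $z\in\C\Pa^m$, choose an orthonormal basis $e_0,\dots,e_m$ of $\C^{m+1}$ with $z=[e_0]$. It identifies $\C^m$ with $e_0^\perp$. The basis can be chosen smoothly in $z$ away from a hyperplane, which by unitary invariance almost surely contains no metastable vacuum. In the coordinates $y\mapsto[e_0+y/\sqrt N]$ the metric is Euclidean at $y=0$, and $\mathrm{Vol}(\C\Pa^m)=(N\pi)^m/m!$. The section is represented by
$$f(y)=P(e_0+y/\sqrt N)=W+F\cdot y+\tfrac12Z(y,y)+\tfrac16U(y,y,y)+\cdots,$$
where the dot is bilinear and $Z,U$ are symmetric. We write
$$w=|W|^2=\|s(z)\|^2,\qquad t=|F|^2=\|\nabla s(z)\|^2,\qquad\sigma=\frac{N-1}N,\qquad\nu=\frac{(N-1)(N-2)}{N^2}.$$
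The covariance of $f$ is $(1+y\cdot\bar y'/N)^N$. Hence the derivatives $\partial^\alpha f(0)$ are independent, with variances $1$, $1$, $\alpha!\,\sigma$, $\alpha!\,\nu$ for $|\alpha|=0,1,2,3$.

The next lemma is the analogue for a positive bundle of the formulas of Denef and Douglas~\cite{DD}.

\begin{lemma}\label{taylor}
We have $V=t-3w+2\re\big[(Z\bar F-4\bar WF)\cdot y\big]+Q(y)+O(|y|^3)$, where
$$Q(y)=|Zy|^2-5\re\big[\bar WZ(y,y)\big]+\re U(\bar F,y,y)+(4w-\sigma t)|y|^2-(4+\sigma)|F\cdot y|^2.$$
\end{lemma}

\begin{proof}
Put $\chi=1+|y|^2/N$ and $D=\partial f-\bar yf/\chi$. Then
$$V=\chi^{-N}\big[\chi\,(|D|^2+|y\cdot D|^2/N)-3|f|^2\big].$$
Up to third order terms, $D=F+Zy-W\bar y+\frac12U(y,y,\cdot)-(F\cdot y)\bar y$. To the same order,
\begin{align*}
|D|^2&=t+2\re[(Z\bar F-\bar WF)\cdot y]+|Zy|^2-2\re[\bar WZ(y,y)]+w|y|^2+\re U(\bar F,y,y)-2|F\cdot y|^2,\\
|f|^2&=w+2\re[\bar WF\cdot y]+|F\cdot y|^2+\re[\bar WZ(y,y)].
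\end{align*}
The other factors contribute $(t|y|^2+|F\cdot y|^2)/N-(t-3w)|y|^2$. Adding the terms gives the result.
\end{proof}

Let $H$ be the real $2m\times2m$ matrix of $Q$. Suppose $F\ne0$ and put $v=\bar F/\sqrt t$. The critical point equation is then $Zv=4\bar W\bar v$. Rotate $e_1,\dots,e_m$ so that $v=e_1$. Write $y=(y_1,y')$ and
$$Z'=(Z_{ij})_{i,j\ge2},\qquad U'=(U_{1ij})_{i,j\ge2},\qquad u=(U_{11j})_{j\ge2}.$$
At a critical point we have $Z_{11}=4\bar W$ and $Z_{1j}=0$ for $j\ge2$, so that
\begin{align}
Q(y)&=\mu_1|y_1|^2+\re\big[(\sqrt t\,U_{111}-20\bar W^2)y_1^2\big]+2\sqrt t\,\re[y_1\,u\cdot y']+Q'(y'),\label{Q}\\
Q'(y')&=|Z'y'|^2-5\re\big[\bar WZ'(y',y')\big]+\mu|y'|^2+\sqrt t\,\re U'(y',y'),\label{Qp}
\end{align}
with $\mu_1=20w-(4+2\sigma)t$ and $\mu=4w-\sigma t$. If $N\le2$, then $U=0$ and $\mu_1<20w$, so $Q$ is not positive. From now on $N\ge3$. We set
$$T=\frac{20}{3+x}-4-2\sigma=\frac{2\tau}N.$$

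\begin{lemma}\label{nec}
At a metastable vacuum with $t>(3+x)w$ we have $T>0$, $3w<t<4w$, $0<\mu\le2w$ and $Q'>0$. Moreover, with $A=Z'^*Z'+\mu I$,
$$|A^{-1/2}\bar u|^2<T,\qquad\det H\le T^2t^2(\det A)^2.$$
\end{lemma}

\begin{proof}
The average of $Q(e^{i\phi}y)$ over $\phi$ is $\mu_1|y_1|^2+y'^*Ay'$. Thus $0<\mu_1<Tt$. Since $\sigma\ge2/3$, this gives $t<4w$, and then $0<\mu\le2w$. The concavity of $\log\det$ gives $\det H\le\mu_1^2(\det A)^2$. The average of $Q(e^{i\phi},e^{-i\phi}y')$ is $\mu_1+2\sqrt t\re[u\cdot y']+y'^*Ay'$. Its minimum over $y'$ is $\mu_1-t|A^{-1/2}\bar u|^2$, which must be positive.
\end{proof}

The condition $\mu_1>0$ corresponds to the bound of G\'omez-Reino and Scrucca~\cite{GS}. The term $-t|A^{-1/2}\bar u|^2$ corresponds to the negative contribution found in~\cite{MMW}.

\section{The Wishart ensemble and related estimates}

The matrix $Z'$ is an $n\times n$ complex symmetric Gaussian matrix, with variance $\sigma$ off the diagonal and $2\sigma$ on it. By {\sc Proposition} 4.5 of Garcia~\cite{G}, the eigenvalues of $Z'^*Z'/\sigma$ are distributed as those of $X^TX$, where $X$ is a real $(n+1)\times n$ matrix of independent standard Gaussians. We use five known facts.

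\begin{itemize}
\item[(F1)] $\Pa(\lambda_{\min}(X^TX)\ge\lambda)=e^{-n\lambda/2}$. This is due to Edelman; see {\sc Lemma} 5.2 of~\cite{G}.
\item[(F2)] A principal minor of $X^TX$ of order $n-j$ has the law of $\prod_{i=j+2}^{n+1}\chi_i^2$, with independent factors; see {\sc Chapter} 7 of Anderson~\cite{A}.
\item[(F3)] The empirical eigenvalue distribution of $X^TX/n$ lies outside a given neighborhood of the Marchenko-Pastur law on $[0,4]$ with probability at most $Ce^{-cn^2}$; see {\sc Theorem} 5.5.7 of Hiai and Petz~\cite{HP}.
\item[(F4)] For $1\le j\le n/2$, an $n\times n$ standard Gaussian matrix has at least $j$ singular values below $Cj/\sqrt n$, except with probability at most $Ce^{-cj^2}$; see Szarek~\cite{Sz}.
\item[(F5)] A $j\times j$ GOE matrix $G_j$ with off-diagonal variance one satisfies $\Pa(G_j\ge-\sqrt j\,I)\le Ce^{-cj^2}$. This follows from the large deviation principle in {\sc Theorem} 2.6.1 of~\cite{AGZ}.
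\end{itemize}

For $\xi\in\C^n$, let $\Pa_\xi$ be the law of $Z'$ conditioned on $u+Z'\xi=0$. It is obtained by weighting the law of $Z'$ with $\exp(-|Z'\xi|^2/2\nu)$. Put $r=\sigma|\xi|^2/2\nu$, and take $\xi$ along the first basis vector. The entries then remain independent, and only the first row and column change. Their variance becomes $\sigma/(1+r)$ off the diagonal and $2\sigma/(1+2r)$ in the corner. The density of $u+Z'\xi$ at the origin is
$$g(\xi)=(2\pi\nu)^{-n}\,\E\,e^{-|Z'\xi|^2/2\nu}=(2\pi\nu)^{-n}(1+r)^{1-n}(1+2r)^{-1}.$$
At $|\xi|^2=T$ we have $r=\tau/(N-2)$. Accordingly we define
$$q=\frac{\tau}{N-2+\tau},\qquad\Sigma_n=\sigma^nn!,\qquad\text{so that}\qquad\kappa_N(x)=N\sigma q.$$

\begin{lemma}\label{wish}
The following hold, with (b) and (c) uniform over bounded $\xi$.

(a) The integrals of $g$ over $\{|\xi|^2<T\}$ and over $\{T-\frac2m<|\xi|^2<T-\frac1m\}$ are both $m^{O(1)}q^m/\Sigma_n$.

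(b) For $\mu\ge0$, $\big(\E_\xi\det(Z'^*Z'+\mu I)^6\big)^{1/6}\le m^C\,\Sigma_n\,e^{2\sqrt{n\mu/\sigma}}$.

(c) There is a constant $C_0$ such that, with $\Pa_\xi$-probability tending to one, the least singular value of $Z'$ is at least $2/m$ and $|\det Z'|^2\ge2m^{-C_0}\Sigma_n$.
\end{lemma}

\begin{proof}
(a) In polar coordinates, $g(\xi)\,d\xi$ becomes $\frac{1}{\sigma^n(n-1)!}\big(\frac r{1+r}\big)^{n-1}\frac{dr}{1+2r}$.

(b) The determinant is a nonnegative combination of squared moduli of minors of $Z'$. Its sixth power is therefore plurisubharmonic. The unconditioned matrix is obtained from one with law $\Pa_\xi$ by adding an independent circular Gaussian matrix, and this can only increase the expectation. So it suffices to treat the unconditioned matrix. Expand in principal minors, and use (F2) together with $\|\chi^2_i\|_{L^6}\le i+5$:
$$\big\|\det(X^TX+\tfrac\mu\sigma I)\big\|_{L^6}\le\sum_{j=0}^n\binom nj\Big(\frac\mu\sigma\Big)^j\frac{(n+6)!}{j!}\le(n+6)!\,e^{2\sqrt{n\mu/\sigma}}.$$

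(c) By (F1), the least singular value of the unconditioned matrix is of order $m^{-1/2}$ in probability. By (F2), $\log\det X^TX$ has mean $\log n!+O(\log n)$ and variance $O(\log n)$. Now multiply the first row and column of a matrix with law $\Pa_\xi$ by $\sqrt{1+r}$. This changes the determinant and the singular values by bounded factors. The new matrix has the unconditioned law, except that the variance of one entry is multiplied by a bounded factor at least one. Such a change preserves sequences of events whose probability tends to zero.
\end{proof}

We next show that $Q'$ is unlikely to be positive unless $w$ is very small.

\begin{lemma}\label{unstable}
Let $Z'$ have law $\Pa_\xi$, and let $U'$ be independent of it with its unconditioned law. If $3w<t<4w$ and $w\le2\sigma n$, then $\Pa_\xi(Q'>0)\le Ce^{-cnw}$.
\end{lemma}

\begin{proof}
Condition on $Z'$, and let $s_i$ be its singular values. By Takagi's factorization, a unitary change of $y'$ gives $|Z'y'|^2=\sum s_i^2|y_i|^2$ and $\bar WZ'(y',y')=|W|\sum s_iy_i^2$. The law of $U'$ is unchanged. On real vectors supported on a set of $j$ indices, (\ref{Qp}) becomes
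$$\sum_i(s_i^2-5|W|s_i+\mu)\,y_i^2+\sqrt{t\nu/2}\;y^TG_jy.$$
We may couple $Z'$ with an unconditioned matrix so that their difference has rank at most two. By interlacing, (F3) and (F4) then apply to $Z'/\sqrt\sigma$, with an error of at most four in any count of singular values.

Suppose first that $w\le\delta n$, where $\delta$ is a small constant. We may assume that $nw$ exceeds a large constant. By (F4), except with probability $Ce^{-cnw}$, there are $j\ge c\sqrt{nw}$ singular values $s_i\le|W|$. For these the coefficient $s_i^2-5|W|s_i+\mu$ is at most $\mu\le t$. So $Q'>0$ forces $G_j\ge-\sqrt{2t/\nu}\,I$. For small $\delta$ we have $2t/\nu\le j$, and (F5) applies.

Now suppose that $\delta n\le w\le2\sigma n$, and put $\eta=w/\sigma n\le 2$. The Marchenko-Pastur mass of $[\eta,16\eta]$ is bounded below. By (F3), except with probability $Ce^{-cn^2}$, there are $j\ge cn$ singular values in $[|W|,4|W|]$. For these the coefficient equals $(s_i-|W|)(s_i-4|W|)-\sigma t<0$. So $Q'>0$ forces $G_j\ge0$, and (F5) applies again.
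\end{proof}

\section{Expected number of vacua and the Wishart ensemble}

The aim of this section is the following upper bound.

\begin{theorem}\label{upper}
Let $N\ge3$, $\tau>0$ and $w_0\ge0$. The expected number of vacua counted by $\cN_{m,N}(x,\epsilon)$ at which $\|s\|^2\ge w_0$ is at most
$$m^C\,\bar\epsilon\,\kappa_N(x)^m\,e^{-cn\min(w_0,1)}.$$
\end{theorem}

We use the Kac-Rice formula in the form below. It is the coarea formula on the manifold $\{(\theta,s):X_\theta=0\}$; see {\sc Section} 13.2 of~\cite{BCSS} and {\sc Chapter} 6 of~\cite{AW}.

\begin{proposition}\label{KR}
Let $\Theta$ be a manifold of real dimension $2l$ with a smooth volume element $d\theta$. Let $X_\theta\in\C^l$ be a surjective affine function of $s$ which depends smoothly on $\theta$. Denote its density by $\rho_\theta$, and the absolute Jacobian of $\theta\mapsto X_\theta$ relative to $d\theta$ by $J_\theta$. Then, for measurable $\Phi\ge0$,
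$$\E\sum_{\theta:\,X_\theta=0,\ J_\theta>0}\Phi(\theta,s)=\int_\Theta\rho_\theta(0)\,\E[J_\theta\Phi(\theta,s)\mid X_\theta=0]\,d\theta.$$
\end{proposition}

\begin{proof}[Proof of {\sc Theorem} \ref{upper}]
Although $dV$ is quadratic in $s$, the critical point equation becomes affine if we regard $W$ and $F$ as additional unknowns. Write $W(z),F(z),Z(z),U(z)$ for the derivatives of $s$ at $z$. For $\theta=(z,W,F)$ with $F\ne0$, and $v=\bar F/|F|$, put
\begin{equation}\label{X1}
X^{(1)}_\theta=\big(W(z)-W,\ F(z)-F,\ Z(z)v-4\bar W\bar v\big),\qquad d\theta=t^{-m}\,dz\,dW\,dF.
\end{equation}
Where the first two components vanish, the third equals $\partial V/\sqrt t$. Hence $J_\theta=|\det H|$ at a zero. The density at the origin is
$$\rho_\theta(0)=\pi^{-m-1}(2\pi\sigma)^{-1}(\pi\sigma)^{-n}\,e^{-w-t-8w/\sigma},$$
and the conditioning does not affect $Z'$ or $U$. In polar coordinates $dW=\pi\,dw$ and $dF=\pi^mt^{n}\,dt/n!$. By {\sc Lemma} \ref{nec}, the expected number is therefore at most
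\begin{equation}\label{first}
\frac{N^m}{\sigma^m\,m!\,n!}\iint e^{-w-t-8w/\sigma}\,T^2t^2\;\E\big[(\det A)^2;\ |A^{-1/2}\bar u|^2<T,\ Q'>0\big]\,\frac{dt}t\,dw.
\end{equation}
The integral is over $w\ge w_0$, $t<4w$ and $0<t-(3+x)w<\epsilon$. The expectation does not depend on the phase of $W$.

The vector $u$ is independent of $Z'$ and $U'$. Substitute $\bar u=A^{1/2}\xi$. Since $\mu>0$, we have $|u|\ge|Z'\xi|$, and so
$$\Pa\big(|A^{-1/2}\bar u|^2<T\mid Z'\big)\le\frac{\det A}{(2\pi\nu)^n}\int_{|\xi|^2<T}e^{-|Z'\xi|^2/2\nu}\,d\xi.$$
By the Cauchy-Schwarz inequality, {\sc Lemma} \ref{wish} and $\mu\le2w$, the expectation in (\ref{first}) is at most
\begin{equation}\label{tilt}
\int_{|\xi|^2<T}g(\xi)\,\E_\xi\big[(\det A)^3;\,Q'>0\big]\,d\xi\le m^Cq^m\,\Sigma_n^2\,e^{6\sqrt{2nw/\sigma}}\,\sup_\xi\Pa_\xi(Q'>0)^{1/2}.
\end{equation}
We claim that
$$e^{-8w/\sigma+6\sqrt{2nw/\sigma}}\,\sup_\xi\Pa_\xi(Q'>0)^{1/2}\le Ce^{-cn\min(w,1)}.$$
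For $w\le2\sigma n$ this follows from {\sc Lemma} \ref{unstable}. For $w\ge2\sigma n$ the exponent on the left is at most $-2w/\sigma\le-4n$, which proves the claim.

Finally, the integral of $te^{-t}$ over an interval of length $\epsilon$ is at most $\bar\epsilon$, and
$$\frac{N^mq^m\,\Sigma_n^2}{\sigma^m\,m!\,n!}=m^{O(1)}(N\sigma q)^m=m^{O(1)}\kappa_N(x)^m.$$
Inserting these estimates in (\ref{first}) completes the proof.
\end{proof}

\section{Correlations between two points}

This section contains the geometric input to the second moment. For subspaces $E,E'$ of a Hilbert space, let $D(E,E')$ be the Gram determinant of an orthonormal basis of $E$ followed by one of $E'$. It is the product of the squared sines of the principal angles. We regard $\Sym^j\C^{m+1}$ as a subspace of the $j$th tensor power, and write the symmetric product multiplicatively.

To an orthonormal triple $e=(e_0,e_1,e_2)$ and a number $p>0$ we attach the curve
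$$\gamma(\zeta)=e_0+\zeta e_1+\sqrt p\,\zeta^2e_2.$$
The first three Taylor coefficients of $\gamma(\zeta)^{\otimes d}$ are
\begin{equation}\label{osc}
e_0^d,\qquad d\,e_0^{d-1}e_1,\qquad\tbinom d2e_0^{d-2}e_1^2+d\sqrt p\,e_0^{d-1}e_2.
\end{equation}
They are orthogonal, with squared norms $1$, $d$ and $G=\binom d2+dp$. Let $S$ be their span, let $E$ be the span of $e$, and let $\cL\subset\Sym^N\C^{m+1}$ be the span of $S\cdot\C^{m+1}$. In this section primes refer to a second triple and number. We assume that $d\ge2$ and that $p,p'$ lie in a fixed compact subset of $(\frac12,\infty)$.

\begin{proposition}\label{pair}
Let $e,e'$ be independent and uniformly distributed. For each fixed $L>0$, uniformly in $p$ and $p'$,
$$\E\big[D(\cL,\cL')^{-1};\ \dist([e_0],[e_0'])>m^{-L}\big]\le1+o(1).$$
\end{proposition}

The main step is to show that $S$ and $S'$ are more transversal than $E$ and $E'$. Let $R=(\langle e_i,e_j'\rangle)$, let $|R|$ be its Hilbert-Schmidt norm, and let $\Delta=D(E,E')=\det(I-RR^*)$.

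\begin{lemma}\label{gram}
Suppose $\Delta>0$, and put $\Psi=D(S,S')/\Delta$. Then
$$\text{\rm(a)}\quad\Psi\ge1+c|R|^2,\qquad\qquad\text{\rm(b)}\quad\Psi\ge c\,\dist([e_0],[e_0'])^8\,\Delta^{-1/3}.$$
\end{lemma}

\begin{proof}
For a polynomial curve $\Gamma$ in a Hilbert space, let $\delta_j(\Gamma)$ be the squared distance from its $j$th Taylor coefficient to the span of the earlier ones. Set $\delta(\Gamma)=\sum_j\delta_j(\Gamma)\lambda^j$. Coefficient by coefficient we have
\begin{equation}\label{opp}
\delta(\Gamma\oplus\tilde\Gamma)\ge\delta(\Gamma)+\delta(\tilde\Gamma),\qquad\delta(\Gamma\otimes\tilde\Gamma)\ge\delta(\Gamma)\,\delta(\tilde\Gamma).
\end{equation}
(The second inequality is in the spirit of Oppenheim's inequality for Hadamard products.) Indeed, the Gram-Schmidt process gives orthonormal vectors $f_i$, one for each nonzero $\delta_i(\Gamma)$, with $\langle\Gamma(\zeta),f_i\rangle=\sqrt{\delta_i(\Gamma)}\,\zeta^i+O(\zeta^{i+1})$. The vectors $f_i\otimes\tilde f_{j-i}$ are orthonormal, and they are orthogonal to the coefficients of $\Gamma\otimes\tilde\Gamma$ of order less than $j$. Bessel's inequality gives the second claim. The first is proved in the same way with $f_j\oplus0$ and $0\oplus\tilde f_j$.

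Let $\Pi$ be the orthogonal projection onto $E'$. Let $\beta_j$ be the squared distance from $e_j$ to the span of $E'$ and $e_0,\dots,e_{j-1}$, and put $a=1-\beta_0$. Then $\Delta=\beta_0\beta_1\beta_2$ and
$$\delta(\gamma)=1+\lambda+p\lambda^2,\qquad\delta(\Pi\gamma)\ge a,\qquad\delta\big((I-\Pi)\gamma\big)=\beta_0+\beta_1\lambda+p\beta_2\lambda^2.$$
Write $\delta_j=\delta_j(\Gamma)$, where $\Gamma$ is the component of $\gamma^{\otimes d}$ orthogonal to $S'$. Then $D(S,S')=\delta_0\delta_1\delta_2/dG$. Since $S'\subset E'^{\otimes d}$, we have $\delta_j\ge\delta_j\big((I-\Pi^{\otimes d})\gamma^{\otimes d}\big)$. Moreover
$$(I-\Pi^{\otimes d})\gamma^{\otimes d}=\sum_{i=0}^{d-1}(\Pi\gamma)^{\otimes i}\otimes(I-\Pi)\gamma\otimes\gamma^{\otimes(d-1-i)},$$
and the terms take values in mutually orthogonal subspaces. Define
$$h(\lambda)=\sum_jh_j\lambda^j=\sum_{i=0}^{d-1}a^i(1+\lambda+p\lambda^2)^{d-1-i}.$$
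Then (\ref{opp}) yields
\begin{equation}\label{deltas}
\delta_0\ge\beta_0h_0,\qquad\delta_1\ge\beta_1h_0+\beta_0h_1,\qquad\delta_2\ge p\beta_2h_0+\beta_1h_1+\beta_0h_2.
\end{equation}
From the definition, $1+a\le h_0\le d$, $1\le h_1\le\binom d2$ and $h_2\ge p$. Comparing coefficients in the identity $(\beta_0+\lambda+p\lambda^2)h=(1+\lambda+p\lambda^2)^d-a^d$ gives
$$h_0+\beta_0h_1=d,\qquad ph_0+h_1+\beta_0h_2=G.$$

We prove (a). Put $\alpha=h_0/d$ and $\vartheta=dp/G$, so that $h_1\le(1-\vartheta)G$. The hypothesis $p>\frac12$ says exactly that $d\vartheta>1$. By (\ref{deltas}),
$$\frac{\delta_0}{\beta_0}\ge d\alpha,\qquad\frac{\delta_1}{d\beta_1}\ge\alpha+\frac{1-\alpha}{\beta_1},\qquad\frac{\delta_2}{G\beta_2}\ge\vartheta+(1-\vartheta)\beta_1+\frac{\beta_1(1-\beta_2)}G.$$
The product of the three left sides is $\Psi$, and the first two right sides are at least one. We have the identity
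$$d\alpha\big(\vartheta+(1-\vartheta)\beta_1\big)=\big(\alpha+(1-\alpha)\beta_1\big)+(d\alpha-1)\beta_1+\alpha(d\vartheta-1)(1-\beta_1).$$
Also $\big(\alpha+\frac{1-\alpha}{\beta_1}\big)\big(\alpha+(1-\alpha)\beta_1\big)\ge1$ by the Cauchy-Schwarz inequality. Hence
$$\Psi\ge1+(1-\beta_0)\beta_1+\Big(\vartheta-\frac1d\Big)(1-\beta_1)+\frac{\beta_1(1-\beta_2)}G\ge1+c\sum_{j=0}^2(1-\beta_j).$$
For the last step, consider $\beta_1\ge\frac12$ and $\beta_1<\frac12$ separately. Since $1-\beta_j\ge|\Pi e_j|^2$, this proves (a).

We prove (b). By the last two inequalities of (\ref{deltas}),
$$\Psi\ge c\,\frac{\delta_0}{\beta_0}\Big(1+\frac{\beta_0}{\beta_1}\Big)\Big(1+\frac{\beta_0}{\beta_2}\Big)\ge\frac{c\,\delta_0}{\min_j\beta_j}\ge c\,\delta_0\,\Delta^{-1/3}.$$
Extend $e'$ to an orthonormal basis with $e_0\in E'+\C e_3'$, and let $y_i$ be the corresponding coordinates. The quadrics $y_2^2$, $y_3^2$ and $\sqrt{p'}\,y_1^2-y_0y_2$ are $O(\zeta^3)$ along $\gamma'$. Multiplied by $\langle\,\cdot\,,e_0\rangle^{d-2}$, they define linear functionals of bounded norm on $\Sym^d\C^{m+1}$ which vanish on $S'$. If $\eta$ is the largest of their moduli at $e_0$, it follows that $\delta_0\ge c\eta^2$. On the other hand, $|y_1|^2+|y_2|^2+|y_3|^2\le C\sqrt\eta$ at $e_0$. Thus $\delta_0\ge c\dist([e_0],[e_0'])^8$.
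\end{proof}

\begin{proof}[Proof of {\sc Proposition} \ref{pair}]
Almost surely $E+E'$ has dimension six. Let $f_1,\dots,f_{m-5}$ be an orthonormal basis of its orthogonal complement. The spaces $\Sym^N(E+E')$ and $\Sym^d(E+E')f_j$ are mutually orthogonal. Multiplication by $f_j$ is a multiple of an isometry on $\Sym^d(E+E')$. Therefore
$$D(\cL,\cL')=D(S,S')^{m-5}D_0,\qquad D_0=D\big(S\cdot(E+E'),\,S'\cdot(E+E')\big).$$

To bound $D_0$, let $\iota$ be the addition map from the orthogonal direct sum $E\oplus E'$ onto $E+E'$. The eigenvalues of $\iota^*\iota$ are $1\pm r_j$, where the $r_j$ are the singular values of $R$. They lie in $[\Delta/2,2]$. The preimages under $\iota^{\otimes N}$ of the two spaces in $D_0$ are orthogonal, because the first has degree at most one in $E'$ and the second has degree at least $d\ge2$. Each space has dimension at most $18$. It follows that $D_0\ge(\Delta/4)^{18N}$, and that $D_0\to1$ as $|R|\to0$.

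Suppose $|R|\le m^{-2/5}$. The cosines of the principal angles between $S$ and $S'$ are at most $|R|^d$. So $D(S,S')\ge(1-m^{-8/5})^3$, and $D(\cL,\cL')=1-o(1)$ uniformly. This region contributes at most $1+o(1)$.

It remains to treat $|R|>m^{-2/5}$. The matrix $R$ is a $3\times3$ corner of a Haar unitary matrix of size $m+1$. Its density on the set of contractions is $c_m\Delta^{m-5}$; see Collins~\cite{Co}. Integrating over $|R|\le m^{-1/2}$ shows that $c_m\le Cm^9$. Where $\dist([e_0],[e_0'])>m^{-L}$, part (b) of {\sc Lemma} \ref{gram} gives $D_0^{-1}\le m^C\Psi^{54N}$. By part (a), the integrand with respect to Lebesgue measure is then
$$c_m\Psi^{-(m-5)}D_0^{-1}\le m^C\big(1+cm^{-4/5}\big)^{-(m-5-54N)}.$$
This tends to zero, and the domain of integration is bounded.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{main}}
Both upper bounds follow from {\sc Theorem} \ref{upper} and Markov's inequality. We prove the lower bounds in four steps.

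\medskip
\emph{Step 1: an affine system for stable vacua.} Put $B_1=2N+10$. Let $\Theta$ be the set of $\theta=(z,W,F,b,\xi)$, where $b\in\C$ and $\xi\in\C^m$ is orthogonal to $v=\bar F/|F|$, subject to
\begin{equation}\label{window}
\begin{gathered}
m^{-B_1}<t<2m^{-B_1},\qquad0<t-(3+x)w<\bar\epsilon\,m^{-2}t,\\
|\sqrt t\,b-20\bar W^2|<m^{-2}t,\qquad T-\tfrac2m<|\xi|^2<T-\tfrac1m.
\end{gathered}
\end{equation}
We give $\Theta$ the volume element $d\theta=t^{-m}dz\,dW\,dF\,db\,d\xi$, and we extend (\ref{X1}) to
$$X_\theta=\big(X^{(1)}_\theta,\ U(z)(v,v,\cdot)+Z(z)\xi-b\bar v\big)\in\C^{3m+1}.$$
In a basis with $v=e_1$, and given $X^{(1)}_\theta=0$, the new equations read $U_{111}=b$ and $u+Z'\xi=0$. The first of them imposes the tuning of $U_{111}$ observed in~\cite{DD}. The derivative of $X_\theta$ is block triangular, so at a zero
$$J_\theta=|\det H|\,|\det Z'|^2.$$

Write $P(v)=\langle v^{\otimes N},\mathbf g\rangle$, where $\mathbf g$ is a standard Gaussian vector in $\Sym^N\C^{m+1}$. Linear functionals of $s$ then correspond to vectors of this space, and covariances to inner products. Take $e_1=v$ and $e_2=\xi/|\xi|$. The linear parts of the components of $X_\theta$ correspond, up to nonzero factors, to $e_0^N$ and to
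$$e_0^d\,e_j,\qquad e_0^{d-1}e_1e_j,\qquad\big((d-1)e_0^{d-2}e_1^2+\sqrt N|\xi|\,e_0^{d-1}e_2\big)e_j\qquad(1\le j\le m).$$
These vectors are linearly independent. By (\ref{osc}) they span the space $\cL=\cL_\theta$ of {\sc Section} 5, with
\begin{equation}\label{p}
p=N|\xi|^2/4=\tau/2+O(1/m).
\end{equation}

\medskip
\emph{Step 2: good zeros are isolated vacua.} Call a zero $\theta$ \emph{good} if the least singular value of $Z'$ is at least $1/m$, $|\det Z'|^2\ge m^{-C_0}\Sigma_n$, and $|\mathbf g|\le m^N$. At a good zero $\|U'\|\le Cm^N$. Then (\ref{Qp}) and the choice of $B_1$ give $Q'(y')\ge(1-m^{-2})|Z'y'|^2$. By (\ref{window}), $\mu_1\ge(T-7m^{-2})t$. In the variables $Y_1=\sqrt t\,y_1$ and $Y'=Z'y'$, equation (\ref{Q}) gives
$$Q(y)\ge(T-8m^{-2})|Y_1|^2-2\re[Y_1\,\xi\cdot Y']+(1-m^{-2})|Y'|^2.$$
Since $|\xi|^2<T-1/m$, the form on the right has four real eigenvalues which are at least $c/m$, and all the others equal $1-m^{-2}$. Consequently
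$$H\ge m^{-C}I,\qquad\det H\ge m^{-C}|\det Z'|^4,\qquad J_\theta\ge J_0:=m^{-C}\Sigma_n^3.$$
In particular, $z$ is counted by $\cN_{m,N}(x,\epsilon)$.

A good zero is determined by $z$, because $Z'$ is invertible. When $|\mathbf g|\le m^N$, the third derivatives of $V$ on $|y|\le1$ are bounded by $m^C$. Together with $H\ge m^{-C}I$, this excludes other critical points near $z$. Thus, for some constant $L$, distinct good zeros satisfy $\dist(z,z')>m^{-L}$.

We weight the zeros by their inverse Jacobians and define
$$\mathcal Y=\sum_{\theta\text{ good}}\frac1{J_\theta},\qquad\text{so that}\qquad\cN_{m,N}(x,\epsilon)\ge J_0\,\mathcal Y.$$
This is a zero dimensional version of the Leray measure, whose variance was studied for random nodal sets in~\cite{ORW}.

\medskip
\emph{Step 3: the first moment.} The maximum of the density of $X_\theta$ is
$$\bar\rho_\theta=\pi^{-m-1}(2\pi\sigma)^{-1}(\pi\sigma)^{-n}(6\pi\nu)^{-1}g(\xi).$$
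Its value at the origin is $\rho_\theta(0)=\bar\rho_\theta\exp(-w-t-8w/\sigma-|b|^2/6\nu)=(1-o(1))\bar\rho_\theta$. Given $X_\theta=0$, the matrix $Z'$ has law $\Pa_\xi$. The conditional mean of $|\mathbf g|^2$ is at most $\binom{N+m}N+o(1)\le Cm^N$. By {\sc Lemma} \ref{wish}(c) and Markov's inequality, $\theta$ is good with conditional probability $1-o(1)$, uniformly on $\Theta$. {\sc Proposition} \ref{KR} therefore gives
$$\E\,\mathcal Y=(1-o(1))M,\qquad M=\int_\Theta\bar\rho_\theta\,d\theta.$$
The integrations over $W$ and $b$ contribute $m^{O(1)}\bar\epsilon$. With {\sc Lemma} \ref{wish}(a),
$$M=m^{O(1)}\,\bar\epsilon\,\frac{N^m}{\sigma^n\,m!\,n!}\cdot\frac{q^m}{\Sigma_n}=m^{O(1)}\,\bar\epsilon\,\frac{\kappa_N(x)^m}{\Sigma_n^3}.$$
Hence $J_0M\ge m^{-C}\bar\epsilon\,\kappa_N(x)^m$, which completes the proof of (1).

\medskip
\emph{Step 4: the second moment.} Now let $x<1/3$. Then $\tau>1$, so the numbers (\ref{p}) lie in a compact subset of $(\frac12,\infty)$ for large $m$. The diagonal terms of $\mathcal Y^2$ add up to at most $\mathcal Y/J_0$. The other terms come from regular zeros of $(X_\theta,X_{\theta'})$ in the open set $\mathcal U=\{\dist(z,z')>m^{-L}\}\subset\Theta\times\Theta$. By the inverse function theorem, their sum is at most
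$$\liminf_{\eta\to0}\frac1{\mathrm{Vol}(B_\eta)}\iint_{\mathcal U}\mathbf 1\{(X_\theta,X_{\theta'})\in B_\eta\}\,d\theta\,d\theta',$$
where $B_\eta\subset\C^{6m+2}$ is the ball of radius $\eta$ about the origin. For almost every pair, $(X_\theta,X_{\theta'})$ has a Gaussian density with maximum $\bar\rho_\theta\bar\rho_{\theta'}/D(\cL_\theta,\cL_{\theta'})$. Fatou's lemma yields
$$\E\,\mathcal Y^2\le\frac M{J_0}+\iint_{\mathcal U}\frac{\bar\rho_\theta\,\bar\rho_{\theta'}}{D(\cL_\theta,\cL_{\theta'})}\,d\theta\,d\theta'.$$

Under the probability measure $\bar\rho_\theta\,d\theta/M$, and given $|\xi|$, the triple $(e_0,e_1,e_2)$ is uniformly distributed up to a common phase. That phase does not affect $\cL_\theta$. {\sc Proposition} \ref{pair} thus bounds the double integral by $(1+o(1))M^2$. If the constant $C$ in the theorem is large enough, the hypothesis of (2) implies $J_0M\to\infty$. Then $\mathcal Y/M\to1$ in $L^2$, and $\cN_{m,N}(x,\epsilon)\ge J_0M/2$ with probability tending to one. This proves (2). \qed

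\subsection{Proof of Theorem \ref{scale}}
By {\sc Lemma} \ref{nec}, a metastable de Sitter vacuum with $t>(\log m)^2/m$ has $w>(\log m)^2/4m$. By {\sc Theorem} \ref{upper}, the expected number of these is at most $m^C\kappa_N^m\,e^{-c(\log m)^2}$. On the other hand, $\cN_{m,N}\ge m^{-C}\kappa_N^m$ with probability tending to one. Markov's inequality finishes the proof. \qed

\section{Negative line bundles}

We now prove {\sc Theorem} \ref{phys}. The potential $V^*$ is not invariant under $SU(m+1)$. Locally, however, the superpotential differs from $s$ by a nonvanishing holomorphic factor, and such a factor does not change the spaces $\cL_\theta$.

\medskip
\emph{Local form.} The region $|z|<m$ has volume $(1-o(1))(k\pi)^m/m!$. At a point of this region choose a basis with $[e_0]=[1:z]$, and use the coordinates $y\mapsto[e_0+y/\sqrt k]$. Let $\ell$ be the zeroth coordinate function on $\C^{m+1}$, and put
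$$f^0(y)=P(e_0+y/\sqrt k),\qquad\psi(y)=\Big(1+\frac{\ell(y)}{\sqrt k\,\ell(e_0)}\Big)^{-N-k},\qquad f=\psi f^0.$$
Then $e^K|\mathcal W|^2=\Lambda\,(1+|y|^2/k)^k|f(y)|^2$, where $\Lambda=(1+|z|^2)^{N+k}\in[1,m^C]$ is constant in $y$. We have $\psi(0)=1$, and the derivatives of $\psi$ of order at most four are bounded by $m^C$ on $|y|\le m^{-2}$.

Let $W,F,Z,U$ now denote the derivatives of $f$, and mark those of $f^0$ by a superscript. The computation of {\sc Lemma} \ref{taylor}, with the opposite sign in the connection and in the weight, gives
\begin{align*}
V^*/\Lambda={}&t-3w+2\re\big[(Z\bar F-2\bar WF)\cdot y\big]+|Zy|^2-\re\big[\bar WZ(y,y)\big]+\re U(\bar F,y,y)\\
&+\big((1+\tfrac1k)t-2w\big)|y|^2-(1-\tfrac1k)|F\cdot y|^2+O(|y|^3).
\end{align*}
So we replace $4\bar W$ by $2\bar W$ in (\ref{X1}), $20\bar W^2$ by $2\bar W^2$ in (\ref{Q}) and (\ref{window}), and the coefficient $5$ by $1$ in (\ref{Qp}). We take $x=0$ and
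$$\mu_1=2w+\frac{2t}k,\qquad\mu=\Big(1+\frac1k\Big)t-2w,\qquad T=\frac23+\frac2k,\qquad\tau=\frac{kT}2=1+\frac k3.$$

The derivatives $\partial^\alpha f^0(0)$ are independent, with variances $1$, $N/k$, $\alpha!\,\sigma$, $\alpha!\,\nu$ for $|\alpha|=0,1,2,3$. Here now $\sigma=N(N-1)/k^2$ and $\nu=N(N-1)(N-2)/k^3$. Again $\sigma T/2\nu=\tau/(N-2)$, so {\sc Lemma} \ref{wish} holds with $q=\tau/(N-2+\tau)$. The new volume and the new variance of $F^0$ replace the factor $N^m$ in both first moment computations by $(k^2/N)^m$. The rate becomes
$$\frac{k^2}N\,\sigma q=(N-1)q=\kappa^*.$$

\medskip
\emph{The effect of $\psi$.} By the Leibniz rule, $W=W^0$, the difference $F-F^0$ is linear in $W^0$, and $Z-Z^0$ is linear in $(W^0,F^0)$. Likewise $(U-U^0)(v,v,\cdot)$ is linear in $(W^0,F^0,Z^0v)$. All coefficients are bounded by $m^C$, with $C$ depending only on $N$ and $k$.

Hence the linear parts of $X^{(1)}_\theta$ and $X_\theta$ are obtained from those built with $f^0$ by block unitriangular transformations. These have at most four blocks, so their inverses are also bounded by $m^C$. The spans of the functionals and the maximal densities are the same as for $f^0$. When $t>3w$, conditioning on a zero prescribes values of size $O(m^C\sqrt t)$ for the functionals built with $f^0$. We draw two conclusions.

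(i) Given $X^{(1)}_\theta=0$, the pair $(Z',u)$ is a deterministic translate, by $O(m^C\sqrt t)$, of a pair $(Z'^0,u^0)$ with the unconditioned law.

(ii) Given $X_\theta=0$, the matrix $Z'$ is a deterministic translate, by $O(m^C\sqrt t)$, of a matrix with law $\Pa_\xi$. The conditional mean of $\mathbf g$ has norm $O(m^C\sqrt t)$, and $\rho_\theta(0)=\bar\rho_\theta\exp(-O(m^Ct))$.

\medskip
\emph{Upper bounds.} The vacua counted by $\cN^*(\epsilon)$ satisfy $t<m^{-B}$ and $0<t-3w<\epsilon$. Thus $0<\mu\le Ct$ and $\mu_1<Tt$, and the two displayed inequalities of {\sc Lemma} \ref{nec} hold with the same proof. For large $B$, (i) gives
$$A\le(1+\tfrac1m)A_0,\qquad A_0=(Z'^0)^*Z'^0+\tfrac1mI.$$
So $\det A\le e\det A_0$, and $\bar u$ lies in the ellipsoid $|A_0^{-1/2}\bar u|^2<(1+\frac1m)T$. By Anderson's inequality for symmetric convex sets, the probability of this event can only increase when $u$ is replaced by the centered vector $u^0$.

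We now repeat the computation leading to (\ref{tilt}), with $A_0$ in place of $A$ and without the event $Q'>0$. The factor $1+\frac1m$ changes $q^m$ by a bounded amount, and $e^{2\sqrt{n/m\sigma}}$ is bounded. The expectation in (\ref{first}) is therefore at most $m^Cq^m\Sigma_n^2$. Integrating over $t$ and $w$ gives $\E\,\cN^*(\epsilon)\le m^C\bar\epsilon\,(\kappa^*)^m$. Markov's inequality gives the bound in probability.

\medskip
\emph{Lower bounds.} Choose $B_1$ in (\ref{window}) large in terms of $N$, $k$ and $B$. Then $\Lambda t<m^{-B}$ and $0<\Lambda(t-3w)<\epsilon$ on $\Theta$. On the event $|\mathbf g|\le m^N$, the norm of $U'$ and the third derivatives of $V^*/\Lambda$ on $|y|\le m^{-2}$ are at most $m^C$, with $C$ independent of $B_1$. Step 2 of {\sc Section} 6 therefore applies, and every good zero is counted by $\cN^*(\epsilon)$.

For large $B_1$, the translation in (ii) has norm $o(m^{-2})$. On the event of {\sc Lemma} \ref{wish}(c), it changes the least singular value and the determinant by factors $1+o(1)$. So a zero is again good with conditional probability $1-o(1)$. Step 3 gives $\E\,\mathcal Y=(1-o(1))M$ and $J_0M\ge m^{-C}\bar\epsilon\,(\kappa^*)^m$.

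Finally, $\cL_\theta$ is the space of {\sc Section} 5 with $p=k|\xi|^2/4\to\tau/2>\frac12$. The maximal density $\bar\rho_\theta$ depends only on $|\xi|$, and the restriction $|z|<m$ removes a fraction $o(1)$ of the volume. Step 4 thus gives $\E\,\mathcal Y^2\le M/J_0+(1+o(1))M^2$, and the proof of {\sc Theorem} \ref{phys} is complete. \qed

\end{document}
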